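# An Elementary Proof of the Second-Order Bounds on the Domain of Validity for Lyapunov–Schmidt Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov–Schmidt reduction replaces the equilibrium equations near a singular point by a smaller system. For finite-dimensional $C^2$ vector fields with bounded Hessians on a prescribed neighbourhood, Gupta, Banavar and Bizyaeva certified a domain for this reduction through two inequalities on a pair of radii, one quadratic and one linear. Their proof rests on a quantitative implicit function theorem obtained by mapping degree. We prove their theorem, with the same hypotheses and constants, from a single estimate on the derivative of a fixed-point map. The proof uses neither degree theory nor any implicit or inverse function theorem. The same estimate shows that the linear inequality can be omitted.

**Highlights**

- The two validity conditions are the value and the slope of one scalar polynomial.
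- One derivative estimate yields existence, uniqueness and $C^2$ regularity of the implicit map.
- The quadratic condition alone suffices.

## 1. Introduction

The equilibria of a parametrised system can merge, split or disappear where its Jacobian is singular. Lyapunov–Schmidt reduction studies such a point by solving for the coordinates transverse to the kernel, which leaves one equation for each kernel direction [3]. To use the reduced equations at a given parameter value, one must know how far from the singular point this elimination is possible.

Gupta, Bizyaeva and Banavar answered this question in terms of Jacobians [5]. The same authors later gave a second-order answer for $C^2$ vector fields, in which bounds on three Hessian blocks enter two algebraic inequalities [4, Theorem 3.1]. They deduce it from a theorem of Jindal, Chatterjee and Banavar [7, Theorem 3.3], whose proof finds and counts solutions by mapping degree. The earlier explicit implicit function theorems of Holtzman [6] and of Sander and Wanner [11] do not reach the same constants.

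This article gives a short, direct proof of the second-order theorem. We bound the derivative of a fixed-point map by the gradient of a quadratic polynomial. The quadratic inequality then says that the map preserves a ball, and the linear inequality says that it contracts that ball. The tools are classical. The fixed-point approach to implicit functions goes back to Goursat [2], and comparison with a scalar majorant is Kantorovich's method [9, Chapter XVIII]; see also Korots and Zabreiko [10]. Our contribution is to recognise the two inequalities in these terms and to extract the whole theorem from one estimate.

Section 2 fixes the setting. Section 3 proves the theorem and then removes its linear hypothesis. Section 4 compares the argument with earlier ones.

## 2. Background

### 2.1. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\mathcal B(z,r)$ for the open ball with centre $z$ and radius $r$. For a rank-3 tensor $Z$, put $Z[A,B]_{ijk}=\sum_{\mu,\nu}Z_{i\mu\nu}A_{\mu j}B_{\nu k}$, with vectors treated as one-column matrices. As in [4], $\|\cdot\|$ may be the spectral or the Frobenius norm. We use only the inequalities
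$$|Ay|\le\|A\|\,|y|,\qquad |Z[y,y']|\le\|Z\|\,|y|\,|y'|,$$
which hold for both.

### 2.2. Lyapunov–Schmidt Reduction

Let $X\subset\mathbb R^n$ and $\Lambda\subset\mathbb R^m$ be open, and let $\Phi:X\times\Lambda\to\mathbb R^n$ be $C^2$. Suppose that $\Phi(x_\star,p_\star)=0$ and that $J=D_x\Phi(x_\star,p_\star)$ has a kernel of dimension $q$, with $0<q<n$. A singular value decomposition gives orthogonal matrices $[W\ \ \overline W]$ and $[\overline V\ \ V]$, and an invertible diagonal matrix $\Sigma$ of order $n-q$, such that $J=W\Sigma\overline V^{\top}$. In particular,
$$JV=0,\qquad W^\top J\overline V=\Sigma. \tag{2.1}$$

Write $x=V\alpha+\overline V\beta$, let $(\alpha_\star,\beta_\star)$ be the coordinates of $x_\star$, and set $\Phi^c(\alpha,\beta,p)=\Phi(V\alpha+\overline V\beta,p)$. The equation $\Phi^c=0$ is equivalent to the pair
$$W^\top\Phi^c=0,\qquad \overline W^\top\Phi^c=0. \tag{2.2}$$
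The reduction solves the first of these, the *range equation*, as $\beta=\varphi(\alpha,p)$. The second then becomes
$$\psi(\alpha,p):=\overline W^\top\Phi^c\bigl(\alpha,\varphi(\alpha,p),p\bigr)=0.$$

## 3. Second-Order Bounds on the Domain of Validity

Abbreviate $\mathcal B_\parallel(r)=\mathcal B((\alpha_\star,p_\star),r)$ and $\mathcal B_\perp(r)=\mathcal B(\beta_\star,r)$. Fix $R_\parallel,R_\perp>0$ such that $\Phi^c$ is defined for all $(\alpha,p)\in\mathcal B_\parallel(R_\parallel)$ and $\beta\in\mathcal B_\perp(R_\perp)$. Following [4], put
$$M_\parallel=\|W^\top D_p\Phi(x_\star,p_\star)\|,\qquad M_\perp=\|\Sigma^{-1}\|,\qquad
\chi=\begin{bmatrix}V&0\\0&I_m\end{bmatrix},\qquad \bar\chi=\begin{bmatrix}\overline V\\0\end{bmatrix}.$$
With $D^2\Phi$ the Hessian in $(x,p)$, let
$$\zeta_{uu}=W^\top D^2\Phi[\chi,\chi],\qquad \zeta_{uv}=W^\top D^2\Phi[\chi,\bar\chi],\qquad \zeta_{vv}=W^\top D^2\Phi[\bar\chi,\bar\chi].$$
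Let $K_{uu},K_{uv},K_{vv}$ be the suprema of their norms over $\mathcal B_\parallel(R_\parallel)\times\mathcal B_\perp(R_\perp)$. Inequality (3.1a) below forces all three to be finite.

The following is [4, Theorem 3.1], with uniqueness made explicit.

**Theorem 3.1.** *In this setting, let $0<r_\parallel<R_\parallel$ and $0<r_\perp<R_\perp$ satisfy*
$$\tfrac12K_{uu}r_\parallel^2+K_{uv}r_\parallel r_\perp+\tfrac12K_{vv}r_\perp^2<\frac{r_\perp}{M_\perp}-M_\parallel r_\parallel, \tag{3.1a}$$
$$K_{uv}r_\parallel+K_{vv}r_\perp<\frac1{M_\perp}. \tag{3.1b}$$
*Then for each $(\alpha,p)\in\mathcal B_\parallel(r_\parallel)$ the range equation has exactly one solution $\beta=\varphi(\alpha,p)$ in $\mathcal B_\perp(r_\perp)$. The map $\varphi$ is $C^2$, and on $\mathcal B_\parallel(r_\parallel)\times\mathcal B_\perp(r_\perp)$,*
$$\Phi^c(\alpha,\beta,p)=0\iff \beta=\varphi(\alpha,p)\ \text{ and }\ \psi(\alpha,p)=0. \tag{3.2}$$

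*Proof.* Use the displacements $u=(\alpha-\alpha_\star,\,p-p_\star)$ and $v=\beta-\beta_\star$, and define
$$T(u,v)=v-\Sigma^{-1}W^\top\Phi\bigl((x_\star,p_\star)+\chi u+\bar\chi v\bigr),$$
$$P(a,b)=M_\perp\bigl(M_\parallel a+\tfrac12K_{uu}a^2+K_{uv}ab+\tfrac12K_{vv}b^2\bigr).$$
The range equation is $T(u,v)=v$. Writing $P_a,P_b$ for the partial derivatives of $P$, the two hypotheses are
$$P(r_\parallel,r_\perp)<r_\perp,\qquad \kappa:=P_b(r_\parallel,r_\perp)<1.$$
Put $L=P_a(r_\parallel,r_\perp)$. We work on the convex set $C=\{|u|\le r_\parallel,\ |v|\le r_\perp\}$.

*The estimate.* We have $T(0)=0$. By (2.1), $D_vT(0)=0$ and $D_uT(0)=-\Sigma^{-1}[\,0\ \ W^\top D_p\Phi(x_\star,p_\star)\,]$. The argument of $\Phi$ is affine in $(u,v)$, so the Hessian blocks of $T$ are $-\Sigma^{-1}$ times the $\zeta$'s. Thus, for $(u,v)\in C$ and any direction $(h,k)$,
$$DT(u,v)(h,k)=D_uT(0)h-\Sigma^{-1}\int_0^1\bigl(\zeta_{uu}[u,h]+\zeta_{uv}[h,v]+\zeta_{uv}[u,k]+\zeta_{vv}[v,k]\bigr)\,dt,$$
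where the $\zeta$'s are evaluated at displacement $(tu,tv)$. Taking norms gives
$$\boxed{\,|DT(u,v)(h,k)|\le P_a(|u|,|v|)\,|h|+P_b(|u|,|v|)\,|k|.\,} \tag{3.3}$$
The functions $P,P_a,P_b$ are non-decreasing in $a,b\ge0$. Integrating (3.3) along the segment from $0$ to $(u,v)$, and along the segment between two points of $C$, we obtain
$$|T(u,v)|\le\int_0^1\frac{d}{dt}P(t|u|,t|v|)\,dt=P(|u|,|v|)<r_\perp, \tag{3.4}$$
$$|T(u,v)-T(u',v')|\le L|u-u'|+\kappa|v-v'|. \tag{3.5}$$

*Existence and uniqueness.* Fix $|u|<r_\parallel$. Let $v$ minimise $|T(u,v)-v|$ over the compact ball $|v|\le r_\perp$, and put $w=T(u,v)$. By (3.4), $|w|<r_\perp$. Minimality and (3.5) give
$$|w-v|\le|T(u,w)-w|\le\kappa|w-v|,$$
so $v=w$ is a solution in the open ball. By (3.5), any two solutions $(u,v),(u',v')\in C$ satisfy
$$(1-\kappa)|v-v'|\le L|u-u'|.$$
Hence the solution $v=g(u)$ is unique and $g$ is Lipschitz. Set $\varphi(\alpha,p)=\beta_\star+g(u)$. Then (3.2) follows from (2.2).

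*Regularity.* Let $k=g(u+h)-g(u)$, so that $k=O(|h|)$. Expanding $T$ at $(u,g(u))$ gives
$$k=D_uT\,h+D_vT\,k+o(|h|).$$
By (3.3), $D_vT$ has operator norm at most $\kappa<1$ on $C$, so $I-D_vT$ is invertible there. Therefore $g$ is differentiable, with
$$Dg(u)=\bigl[(I-D_vT)^{-1}D_uT\bigr](u,g(u)).$$
The bracket is a $C^1$ function of $(u,v)$. Since $g$ is continuous, so is $Dg$. Thus $g$ is $C^1$, and the same formula now shows that $Dg$ is $C^1$. ∎

The proof uses the $K$'s only as upper bounds. It therefore also gives the version with larger constants in [4, Corollary 3.1].

In [7, Remark 3.6], the linear inequality is the condition that secures uniqueness. Estimate (3.4) shows that it is not needed.

**Corollary 3.2.** *Theorem 3.1 remains true with hypothesis (3.1b) deleted.*

*Proof.* The polynomial $Q(s)=P(r_\parallel,s)-s$ is convex, has degree at most two, and satisfies $Q(0)\ge0>Q(r_\perp)$. So it has a zero $s_0\in[0,r_\perp)$ and is negative on $(s_0,r_\perp]$. At the midpoint $\rho=(s_0+r_\perp)/2$,
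$$Q(\rho)<0,\qquad Q'(\rho)=\frac{Q(r_\perp)-Q(s_0)}{r_\perp-s_0}<0.$$
These are (3.1a) and (3.1b) for the pair $(r_\parallel,\rho)$, so Theorem 3.1 applies to that pair.

It remains to exclude further solutions in the larger ball. The derivation of (3.4) did not use (3.1b). Hence every solution $(u,v)\in C$ satisfies $|v|=|T(u,v)|\le P(r_\parallel,|v|)$, that is, $Q(|v|)\ge0$. This forces $|v|\le s_0<\rho$. ∎

When $K_{vv}>0$, the supremum of the transverse radii allowed by the inequalities thus rises from $1/(M_\perp K_{vv})$ to $2/(M_\perp K_{vv})$. The restriction $r_\perp<R_\perp$ still applies.

## 4. Comparison with Earlier Proofs

### 4.1. The Degree-Theoretic Proof

The only earlier proof of Theorem 3.1 known to us is that of [4]. It computes the derivatives of $W^\top\Phi^c$ block by block in three lemmas and then invokes [7, Theorem 3.3]. In [7], existence comes from a Taylor estimate, a homotopy to the affine approximation, and the degree of that approximation. Uniqueness needs a second estimate to exclude singular Jacobians, the inverse function theorem to make the solution set finite, and a count of the solutions by degree. Regularity comes from the local implicit function theorem.

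In Section 3, all three conclusions follow from (3.3). Beyond differential calculus, the proof needs only that a continuous function on a closed ball attains its minimum. This minimisation is the customary proof of Edelstein's fixed-point theorem for compact spaces [1]. The regularity step is the standard one, as in the proof of [12, Theorem 4.B].

### 4.2. Fixed-Point and Majorant Arguments

The usual contraction argument checks invariance of the ball through $|T(u,v)|\le|T(u,0)|+\kappa|v|$. This puts $K_{vv}r_\perp^2$ in place of $\tfrac12K_{vv}r_\perp^2$ in (3.1a), and so proves a weaker theorem. Integrating along the ray in (3.4) keeps the factor $\tfrac12$.

The difference is visible for
$$\Phi(x,p)=\bigl(px_1-x_1^3,\ \ x_2-p-\tfrac12x_2^2\bigr)$$
at the origin. The range equation is $\beta-\tfrac12\beta^2=p$, with $M_\parallel=M_\perp=K_{vv}=1$ and $K_{uu}=K_{uv}=0$. We compare the parameter radii certified by three results.

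- Holtzman's conditions, as stated in [7, Proposition 3.7], require $r_\parallel\le r_\perp(1-r_\perp)\le\tfrac14$.
- The conditions of Sander and Wanner, as stated in [8, Theorem 3.1], require $2r_\parallel\le r_\perp\le\tfrac12$, so again $r_\parallel\le\tfrac14$.
- Theorem 3.1 certifies every $r_\parallel<\tfrac12$. This is optimal, since there is no solution for $p>\tfrac12$.

Corollary 3.2 further certifies every $r_\perp<2$ when $r_\parallel$ is small enough. This too is optimal, since $\beta=2$ is a second solution at $p=0$.

The closest earlier idea is the majorant principle [9, 10]. For a single fixed-point equation, Korots and Zabreiko [10] mark out the radii at which the contraction principle applies and show that uniqueness extends beyond them. Corollary 3.2 is an instance of that phenomenon. One could apply their principle for each fixed $u$, but one would still need (3.3) to verify its hypotheses and a separate argument for regularity. Once (3.3) is available, the few lines above make the general principle unnecessary.
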